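# Game Theoretic Analysis of Referral Trees with Recruiter-Chosen Passive Rewards: The Worst-Case Critical Branching Factor is $e$

Claude

*Autonomous unpublished manuscript*

**Abstract**—Referral schemes for crowd sensing must buy both recruitment and effort. We study a backlogged task queue served by a branching process of agents with mean offspring $b$. Agents share an effort cost function, have bounded capacity and marginal cost, and pay a fixed cost to relay a task. Each chooses her own effort and the price per task that she offers her recruits. For all-or-nothing effort, Kleinberg and Raghavan showed that such contracts become efficient at $b=2$. We show that in the worst case over cost functions the threshold is $(1+1/k)^k$ with $k$ positive effort levels, and $e$ with continuous effort. In the latter case, the worst-case reward needed for expected sum effort $\lambda$ is of order $\log\lambda$ for $b>e$, $\log^2\lambda$ for $b=e$, and $\lambda^a$ for $b<e$, where $b^a=1+a$. In contrast, for almost every fixed cost with finitely many levels, the asymptotic threshold remains $2$. The threshold $e$ also holds when agents compete to supply one rare answer and have private answering costs. A corresponding effort guarantee holds on arbitrary, commonly known trees with heterogeneous agents.

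## I. Introduction

Participatory sensing and search tasks need many workers, and these are often found through referrals. A recruiter earns a passive reward when someone below her in the referral tree completes a task. The best known example is the geometric scheme that won the 2009 DARPA Network Challenge [1].

Kandhway and Kotnis [2] observed that recruiting people is not the same as getting them to work. They fixed a referral tree and a reward sharing rule, let agents choose costly attempt rates on a task queue, and asked how large the reward must be for the sum effort to exceed the task arrival rate. They found free riding, and their numerical results show the sum effort saturating as the tree grows.

A second line of work lets recruiters choose the passive rewards, but has no choice of effort level. In the query incentive networks of Kleinberg and Raghavan [3], each agent is offered a price for an answer and offers a smaller price to her children. If one agent in $n$ has the answer, the reward needed for a constant success probability is $O(\log n)$ when the branching factor $b$ exceeds $2$, and $n^{\Omega(1)}$ when $b<2$. Arcaute et al. [4] proved the same threshold for general branching processes. Split contracts remove the threshold [5], but they can be exploited through false identities. Chen et al. [6] showed that the fixed-payment contracts of [3] resist this attack, and also designed centralized mechanisms that do.

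This paper combines the two decisions. We ask when a tree of self-interested recruiters, using fixed-payment contracts, turns a small reward into a large amount of effort. We work in the backlogged regime of [2], with bounded individual capacity, bounded marginal costs and a positive relay cost. Our results are as follows.

1. On a branching process with a common cost function, the worst-case reward needed for expected sum effort $\lambda$ is given by the mean time for the recursion $Z\mapsto 1+bUZ$, with $U$ uniform, to exceed $\lambda$. The formula is exact when the bound on marginal costs equals the relay cost, and holds within a constant factor when that bound is larger. The critical branching factor is $e$ (Theorem III.6).
2. With $k$ positive effort levels, the worst-case critical branching factor is exactly $(1+1/k)^k$ (Theorem III.8). The threshold of [3] is the first term of this sequence.
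3. For almost every fixed cost with finitely many levels, the asymptotic threshold is $2$ (Theorem III.9). The larger thresholds are thus the price of a guarantee that holds for all costs.
4. On any commonly known tree with heterogeneous costs, suppose the reward exceeds the cost of reaching depth $d$ by a fixed factor. Then the sum effort is at least $e^{-d-O(\sqrt d)}$ times the number of agents at that depth (Theorem III.10).
5. In the single-answer model of [3], [4], private answering costs move the worst-case threshold from $2$ to $e$ (Theorem III.11).

The underlying distortion is multiple marginalization [7]. Hinnosaar [8] characterizes it on networks under higher-order regularity conditions on demand, and Anshelevich and Sekar [9] bound it for simultaneous pricing and restricted demand classes. We assume no such regularity. We borrow from auction theory the view of a price as an average of ironed marginal prices [10], [11]. Our main step is to read this averaging as a Markov chain, whose hitting times give both the upper bound and the extremal costs.

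## II. Model

### A. The Task Queue and the Referral Tree

Tasks arrive at rate $\lambda\ge1$ and wait in a queue. Each recruited agent chooses an attempt rate, or *effort*, $x\in[0,1]$. We study the game played while the queue is backlogged, which is Case 2 of [2]. Every attempt then captures a task, so the sum effort is the service rate. The manager wants its expectation to exceed $\lambda$.

The potential recruits form a Galton–Watson tree with mean offspring $b\in(1,\infty)$. The manager contacts only the root. Agents know the offspring law but not the realized tree.

Effort $x$ costs $C(x)$, where $C:[0,1]\to[0,\infty]$ is lower semicontinuous and $C(0)=0$. Let $s(v)$ be the largest maximizer of $vx-C(x)$. It is the right derivative of the convex function $\max_x\{vx-C(x)\}$.

### B. Passive Rewards and Utilities

The manager offers the root a reward $R$ per task. An agent with offer $v$ receives $v$ for every task completed in her subtree. Relaying a descendant's task costs her $h>0$. She chooses her effort $x$, and either recruits nobody or offers her children a price $w\in[0,v-h]$. Her utility is
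$$vx-C(x)+(v-h-w)\,\mathbb E[\text{sum effort of her descendants}].$$
The last term is her passive reward. An *equilibrium* is a strategy profile in which every agent acts optimally after every offer.

Throughout, we fix $c\ge h$. Let $\mathcal C$ be the class of costs with $s(c)=1$, so that full effort is optimal at price $c$. Let $\mathcal C_k\subset\mathcal C$ contain the costs that are finite at no more than $k$ positive efforts. Constants in asymptotic notation may depend on $b,c,h,k$.

### C. Effort Supply and the Required Reward

A *supply curve* is a nondecreasing, right-continuous function $G:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0)$. Write $G^{-1}(q)=\inf\{v:G(v)\ge q\}$. A buyer who values each unit at $u$ and faces $G$ earns
$$M_G(u)=\sup_w\,(u-w)G(w).$$
This function is convex and vanishes for $u\le0$. Let $G^\sharp$ be its right derivative.

For $u\ge0$ we have $G^\sharp(u)=G(w)$, where $w$ is the largest maximizer in $[0,u]$. Indeed, each maximizer gives a subgradient $G(w)$. Conversely, by upper semicontinuity, any limit $w$ of maximizers for $u'\downarrow u$ is a maximizer with $G(w)\ge G^\sharp(u)$. Hence $G^\sharp\le G$, every value of $G^\sharp$ is a value of $G$, and $G^\sharp(u)$ depends only on $G$ up to $u$.

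**Effort Supply Function**: Define $S$ successively on $[0,h),[h,2h),\dots$ by
$$S(v)=s(v)+b\,Y(v-h),\qquad Y=S^\sharp. \tag{1}$$

**Required Reward**: Define
$$R^*(\lambda)=\inf\{R:S(R)>\lambda\},\qquad W(\lambda)=\sup_{C\in\mathcal C}R^*(\lambda),\qquad W_k(\lambda)=\sup_{C\in\mathcal C_k}R^*(\lambda).$$
Since $S(v)\le1+bS(v-h)$, we have
$$S(v)\le \frac{b^{1+v/h}}{b-1},\qquad R^*(\lambda)\ge h\log_b\lambda-O(1). \tag{2}$$
Recruiters who kept nothing for themselves would attain this lower bound.

## III. Analytical Results

The first result shows that $S$ describes all equilibria. Thus every equilibrium meets the manager's goal when $R>R^*(\lambda)$, and none does when $R<R^*(\lambda)$.

**Lemma III.1.** *In every equilibrium, the expected sum effort of a subtree with offer $v$ lies in $[S(v-),S(v)]$. There is an equilibrium in which it is always $S(v)$.*

**Proof:** We use induction on $\lfloor v/h\rfloor$. Put $u=v-h$. An offer $w\le u$ produces expected effort $b\,y(w)$, where $S(w-)\le y(w)\le S(w)$. Since $y(w')\ge S(w)$ for $w'>w$, the supremum of the passive reward is $bM_S(u)$.

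If the agent chooses $w$, then $M_S(u')\ge(u'-w)y(w)$ for all $u'$, with equality at $u$. So $y(w)$ is a subgradient and lies in $[Y(u-),Y(u)]$. Not recruiting is the case $y=0$. Likewise her own effort lies in $[s(v-),s(v)]$, and (1) gives the claim. If all agents choose their largest maximizers, the effort is $S(v)$. $\square$

The next lemma is all that our upper bound on $W$ uses about a recruiter's behavior. From now on, $U,U_1,U_2,\dots$ are independent and uniform on $(0,1)$.

**Lemma III.2.** *Let $G$ be a supply curve and $Q=(G^\sharp)^{-1}$. Then $\mathbb E\,Q(Uq)\le G^{-1}(q)$ for all $q>0$.*

**Proof:** Assume $G^{-1}(q)<\infty$. For finite $u\in[0,Q(q)]$,
$$q\,(u-G^{-1}(q))\le M_G(u)=\int_0^uG^\sharp=qu-\int_0^q\min\{Q(y),u\}\,dy.$$
Cancel $qu$ and let $u$ increase to $Q(q)$. $\square$

Consider the Markov chain
$$Z_0=1,\qquad Z_{t+1}=1+b\,U_{t+1}Z_t. \tag{3}$$
Let $T=\min\{t:Z_t>\lambda\}$ and $\tau(\lambda)=\mathbb ET$. This mean is finite, because each step with $U_t\ge1/b$ adds at least $1$. Let $n_K(\lambda)=\mathbb E\,\#\{t<T:Z_t\le K\}$.

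**Lemma III.3.** *There is $K=K(b,c,h)$ such that $W(\lambda)\le c+h\tau(\lambda)+(c-h)\,n_K(\lambda)$.*

**Proof:** Fix $C\in\mathcal C$, and put $P=S^{-1}$ and $Q=Y^{-1}$. By (1),
$$P(1)\le c,\qquad P(1+by)\le\max\{c,\;h+Q(y)\}.$$
Let $B=b^{1+c/h}/(b-1)$ and $K=1+bB$. By (2), $Q(y)\ge c$ whenever $y>B$. Therefore
$$P(1+by)\le h+Q(y)+(c-h)\mathbf 1\{1+by\le K\}.$$
Lemma III.2 now gives
$$\mathbb E[P(Z_{t+1})\mid Z_t]\le P(Z_t)+h+(c-h)\Pr(Z_{t+1}\le K\mid Z_t).$$
Sum over $t<T$ and apply Fatou's lemma. Since $Z_0\le K$, the last terms contribute at most $(c-h)n_K(\lambda)$. Finally, $Z_T>\lambda$ implies $R^*(\lambda)\le P(Z_T)$. $\square$

We next construct costs for which the averaging in Lemma III.2 is exact. The construction treats continuous and discrete effort together.

Let $\mathcal X$ be either $(0,1]$ or a finite subset of it that contains $1$. Let $\Lambda$ be the union of $\mathcal X$ and its iterated images under $q\mapsto1+bq$. For $y>0$, let $\langle y\rangle$ be the least element of $\Lambda$ that is at least $y$. The iterated images of $(0,1]$ partition $(0,\infty)$, so $\langle1+by\rangle=1+b\langle y\rangle$.

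Let $\tau_{\mathcal X}(\lambda)$ be the mean time for the chain $q\mapsto\langle1+bUq\rangle$, started at $1$, to exceed $\lambda$. For $\mathcal X=(0,1]$ this is $\tau(\lambda)$. We extend any function $p$ on $\Lambda$ to $(0,\infty)$ by $p(y)=p(\langle y\rangle)$.

**Lemma III.4.** *Let $p:\Lambda\to[0,\infty)$ be nondecreasing with $p(1)=c$, and let $V\in(c,\infty]$. Suppose that $\{p\le v\}$ is bounded for each $v<V$, and that*
$$\mathbb E\,p(1+bUq)=p(q)+h\quad\text{for all }q\in\Lambda\text{ with }p(q)<V. \tag{4}$$
*Let $C(x)=\int_0^xp$ on $\mathcal X\cup\{0\}$, and $C=\infty$ elsewhere. Then $C\in\mathcal C$, and for $v<V$ the supply $S(v)$ is the length of $\{y>0:p(y)\le v\}$.*

**Proof:** Call this length $\hat S(v)$. Then $s=\min\{1,\hat S\}$, so $C\in\mathcal C$. For $u<V-h$, condition (4) gives
$$M_{\hat S}(u)=\sup_{q\in\Lambda,\ p(q)<V}\big[q(u-p(q))\big]_+=\sup_{q\in\Lambda,\ p(q)<V}\Big[\int_0^q\big(u+h-p(1+by)\big)dy\Big]_+.$$
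The integrand is nonincreasing and has the same value at $y$ and $\langle y\rangle$. If it is positive at $y$, then $p(\langle y\rangle)<V$. Hence
$$M_{\hat S}(u)=\int_0^\infty\big(u+h-p(1+by)\big)_+dy.$$
The right derivative in $u$ is $(\hat S(u+h)-1)_+/b$. So $\hat S$ satisfies (1) below $V$, and (1) determines its solution uniquely. $\square$

**Corollary III.5.** *Among the costs in $\mathcal C$ with positive effort set $\mathcal X$:*

*(a) for each $\lambda$, some cost has $R^*(\lambda)\ge c+h\tau_{\mathcal X}(\lambda)$;*

*(b) a single cost has $R^*(1+b\lambda)\ge c+h\tau_{\mathcal X}(\lambda)$ for all $\lambda$.*

**Proof:** (a) Let $H_\lambda(q)$ be the mean time to exceed $\lambda$ from $q\in\Lambda$. Coupling two chains through the same $U_t$ shows that $H_\lambda$ is nonincreasing. Put
$$p_\lambda(q)=c+h\big(H_\lambda(1)-H_\lambda(q)\big),\qquad V=c+h\tau_{\mathcal X}(\lambda).$$
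Then $p_\lambda(q)<V$ exactly when $q\le\lambda$. For such $q$, conditioning on the first step gives (4). That step lands above $1$, so (4) also gives $p_\lambda\ge c-h\ge0$. By Lemma III.4, $S(v)\le\lambda$ for all $v<V$.

(b) For $q\ge1$, the strong Markov property gives $H_\lambda(1)\le\tau_{\mathcal X}(q)+H_\lambda(q)$. So the monotone functions $p_\lambda$ are locally bounded, uniformly in $\lambda$. By Helly's selection theorem, they converge pointwise along some sequence $\lambda\to\infty$. By bounded convergence, the limit $p$ satisfies (4) on all of $\Lambda$.

Run the chain on $\Lambda$ until the time $T$ at which it exceeds $\lambda$. Then $Z_T\le1+b\lambda$, and optional stopping gives $\mathbb E\,p(Z_T)=c+h\tau_{\mathcal X}(\lambda)$. In particular $p$ is unbounded, so Lemma III.4 applies with $V=\infty$. For $v<p(Z_T)$ it gives $S(v)\le Z_T\le1+b\lambda$. Thus $R^*(1+b\lambda)\ge p(Z_T)$, and we take expectations. $\square$

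We can now prove the main result.

**Theorem III.6 (Worst-Case Reward).** *For all $b>1$, $c\ge h>0$ and $\lambda\ge1$,*
$$c+h\tau(\lambda)\le W(\lambda)\le c+c\,\tau(\lambda).$$
*In particular, $W(\lambda)=h(1+\tau(\lambda))$ when $c=h$. For every $c\ge h$, as $\lambda\to\infty$,*
$$W(\lambda)=\begin{cases}(1+o(1))\,\dfrac{h\ln\lambda}{\ln b-1},&b>e,\\[2mm](1+o(1))\,h\ln^2\lambda,&b=e,\\[1mm]\Theta(\lambda^a),&b<e,\end{cases}$$
*where $a$ is the positive root of $b^a=1+a$. For each $b$, a single convex cost attains these asymptotics.*

**Proof:** The two bounds follow from Lemma III.3 and Corollary III.5(a), since $n_K\le\tau$. The last claim follows from Corollary III.5(b) once we have estimated $\tau$ and $n_K$.

For continuous $f$ on $[1,\infty)$, put $Df(q)=\mathbb Ef(1+bUq)-f(q)$. Optional stopping gives
$$\mathbb Ef(Z_T)-f(1)=\mathbb E\sum_{t<T}Df(Z_t),\qquad\lambda<Z_T\le1+b\lambda. \tag{5}$$

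***Case 1***: $b>e$. Choose $\theta\in(0,1)$ with $\mathbb E(bU)^{-\theta}=b^{-\theta}/(1-\theta)<1$. For the bounded function $f(q)=-q^{-\theta}$, the drift $Df(q)$ is at least a positive multiple of $q^{-\theta}$. By (5), $n_K(\lambda)=O(1)$ for each fixed $K$.

For $f=\ln$, the drift $\mathbb E\ln(1/q+bU)$ is bounded and tends to $\ln b-1$ as $q\to\infty$. So (5) gives $\tau(\lambda)\sim\ln\lambda/(\ln b-1)$.

***Case 2***: $b=e$. Since $\mathbb E\ln(eU)=0$, the drift of $\ln$ is $\mu(q)=\mathbb E\ln(1+1/(eUq))$. This is positive, decreasing and $O(q^{-1/2})$. So $n_K(\lambda)=O(\ln\lambda)$ for each fixed $K$.

The drift of $\ln^2$ is $2\mu(q)\ln q+\mathbb E\ln^2(1/q+eU)$. It is bounded and tends to $\mathbb E(1+\ln U)^2=1$. Hence $\tau(\lambda)\sim\ln^2\lambda$.

In both cases $n_K=o(\tau)$, so Lemma III.3 gives $W\sim h\tau$.

***Case 3***: $b<e$. Put $A_t=bU_t$. Then $\mathbb E\ln A_1<0$ and $\mathbb EA_1^a=1$. We use the Kesten–Goldie theorem [12], [13]: if positive, bounded, i.i.d. variables $A_t$ have these two properties and $\ln A_1$ is nonarithmetic, then
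$$\Pr(1+A_1+A_1A_2+\cdots>\lambda)=O(\lambda^{-a}).$$
Each $Z_t$ has the law of a partial sum of this series. So $\Pr(T\le t)=O(t\lambda^{-a})$, which gives $\tau(\lambda)=\Omega(\lambda^a)$.

Conversely, $Z_t$ dominates the chain $z\mapsto\max\{1,A_tz\}$. An excursion of this chain from $1$ follows the product $\Pi_t=A_1\cdots A_t$ until the first $t\ge1$ with $\Pi_t\notin(1,\lambda]$. Its mean length is bounded uniformly in $\lambda$, because $\mathbb E\ln A_1<0$. Stopping the martingale $\Pi_t^a$ gives
$$1\le(b\lambda)^a\Pr(\text{the excursion exceeds }\lambda)+1-\mathbb E(1-A_1^a)_+.$$
Each excursion therefore exceeds $\lambda$ with probability $\Omega(\lambda^{-a})$. Wald's identity gives $\tau(\lambda)=O(\lambda^a)$. $\square$

Intuitively, each level multiplies the available effort by $b$, while a recruiter's markup acts like multiplication by $U$. The geometric mean of $U$ is $1/e$.

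**We now turn to finitely many effort levels.** Let $C\in\mathcal C_k$. Induction in (1) shows that $S$ is a step function with finitely many jumps on each bounded interval. Both $S$ and $Y$ are unbounded, by Theorem III.6. Let the jumps of $S$ occur at $p_1<p_2<\cdots$, and put
$$q_j=S(p_j),\qquad z_j=Y^{-1}(q_j)\ge p_j,\qquad\rho_j=\frac{q_j}{q_{j-1}}-1\quad(j\ge2).$$
Call step $j$ *used* if $q_j$ is a value of $Y$. Step $1$ is used, and $z_1=p_1$. Call step $j$ *pending* at $v$ if $Y(v-h)<q_j\le S(v)$, or equivalently $p_j\le v<z_j+h$.

**Lemma III.7.** *(a) If $i<j$ are consecutive used steps and $i<l\le j$, then $z_l=z_j$ and*
$$(z_j-p_l)q_l\le M_S(z_j)=(z_j-p_i)q_i=(z_j-p_j)q_j.$$
*(b) The number of steps pending at $v$ is at most $k$ minus the number of unused steps $l$ with $q_l\le Y(v-h)$.*

**Proof:** (a) We have $Y=q_i$ on $[z_i,z_j)$ and $Y(z_j)=q_j$. So $p_i$ is an optimal offer on $[z_i,z_j)$, and $p_j$ is optimal at $z_j$. The claim follows from the continuity of $M_S$.

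(b) Each jump of $S$ up to $v$ comes from one of at most $k$ jumps of $s$, or from a jump of $Y$ up to $v-h$. The latter correspond to the used steps with $q_l\le Y(v-h)$. To count the pending steps, subtract the number of all steps with $q_l\le Y(v-h)$. $\square$

**Theorem III.8 (Threshold with $k$ Effort Levels).** *Let $b_k=(1+1/k)^k$. If $b>b_k$, then $W_k(\lambda)=\Theta(\log\lambda)$. If $b=b_k$, some $C\in\mathcal C_k$ has $R^*(\lambda)=\Omega(\log^2\lambda)$. If $b<b_k$, some $C\in\mathcal C_k$ has $R^*(\lambda)=\lambda^{\Omega(1)}$.*

**Proof:** ***Step 1*** (upper bound). Suppose $b>b_k$, so that $\gamma:=k(b^{1/k}-1)>1$. For consecutive used steps $i<j$, Lemma III.7(a) gives
$$\sum_{l=i+1}^j\rho_l(z_l-p_l)\le M_S(z_j)\sum_{l=i+1}^j\Big(\frac1{q_{l-1}}-\frac1{q_l}\Big)=p_j-p_i. \tag{6}$$
Let $J$ be the first used step with $q_J>\lambda$. Then $R^*(\lambda)\le p_J$ and $q_J\le S(z_J)\le1+bY(z_J-h)\le1+b\lambda$.

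Put $v_0=\max\{c,W(1+b)\}$, which does not depend on $C$. For $v\ge v_0$ we have $S(v)=1+bY(v-h)$ and $Y(v-h)\ge1$. So every step $l$ pending at $v$ has $q_{l-1}\ge1$. Moreover, the product of $1+\rho_l$ over these steps is $S(v)/Y(v-h)>b$. There are at most $k$ of them, so by the AM–GM inequality their $\rho_l$ sum to at least $\gamma$.

Integrating over $v\in[v_0,p_J]$ and using (6), we get
$$\gamma(p_J-v_0)\le{\sum_l}'\rho_l(z_l+h-p_l)\le p_J+h{\sum_l}'\rho_l,$$
where $\sum'$ runs over $2\le l\le J$ with $q_{l-1}\ge1$. For such $l$, the inequality $q_l\le1+bS(p_l-h)\le1+bq_{l-1}$ gives $\rho_l\le b$. Hence $\rho_l\le(1+b)\ln(1+\rho_l)$, and these logarithms sum to at most $\ln q_J$. Therefore
$$R^*(\lambda)\le\frac{\gamma v_0+h(1+b)\ln(1+b\lambda)}{\gamma-1}.$$
Together with (2), this proves the first claim.

***Step 2*** (lower bounds). Put $r=b^{1/k}$ and $x_j=(r^j-1)/(b-1)$. Then $x_k=1$ and $x_{j+k}=1+bx_j$. Take $\mathcal X=\{x_1,\dots,x_k\}$, so that $\Lambda=\{x_j:j\ge1\}$. The chain on $\Lambda$ moves from index $j$ to index $j+k-\xi_j$, where
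$$\Pr(\xi_j\ge l)=\frac{r^{j-l}-1}{r^j-1}\le r^{-l}\quad(0\le l\le j),\qquad\mathbb E\xi_j=\frac1{r-1}-\frac j{r^j-1}.$$
To exceed $\lambda$, the index must reach $k\log_b\lambda-O(1)$.

If $b\le b_k$, then $k\le1/(r-1)$. The drift of $j^2$ is then at most $2j^2/(r^j-1)+\mathbb E(k-\xi_j)^2=O(1)$. Optional stopping gives $\tau_{\mathcal X}(\lambda)=\Omega(\log^2\lambda)$.

If $b<b_k$, then $\xi_j$ converges in law to a geometric variable with mean greater than $k$. So there is $\theta>0$ with $\mathbb Ee^{\theta(k-\xi_j)}\le1$ for all large $j$. The drift of $e^{\theta j}$ is thus bounded above, and $\tau_{\mathcal X}(\lambda)=\lambda^{\Omega(1)}$. Corollary III.5(b) completes the proof. $\square$

The extremal costs are finely balanced. The next theorem shows that for almost every other cost, the steps of $S$ eventually merge and the tree behaves as if effort were all-or-nothing. Part (a) adapts the argument of [3].

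**Theorem III.9 (Typical Costs).** *(a) If $b<2$, every $C\in\mathcal C$ has $R^*(\lambda)=\lambda^{\Omega(1)}$.*

*(b) Let $b>2$, and fix effort levels $0=x_0<x_1<\dots<x_k=1$. Describe a cost on these levels by its marginal costs $0<c_1<\dots<c_k\le c$, where $C(x_l)-C(x_{l-1})=c_l(x_l-x_{l-1})$. For all $(c_1,\dots,c_k)$ outside a countable union of hyperplanes,*
$$R^*(\lambda)\sim\frac{b-1}{b-2}\,h\log_b\lambda.$$

**Proof:** (a) Fix $L>1$ with $\eta:=b-1+1/L<1$. Suppose $S(R)>\lambda$. Let $R=v_0,v_1,\dots$ be the successive offers when agents choose their largest maximizers, and put $y_i=S(v_i)$. Since $y_i\le1+by_{i+1}$, the last index $d$ with $y_d\ge L$ is at least $\log_b\lambda-O(1)$.

For $i\le d-2$, the agent with offer $v_i$ weakly prefers offering $v_{i+1}$ to offering $v_{i+2}$. Thus
$$(v_i-h-v_{i+1})(y_{i+1}-y_{i+2})\ge(v_{i+1}-v_{i+2})\,y_{i+2}.$$
As $y_{i+1}-y_{i+2}\le\eta\,y_{i+2}$, we get $v_i-v_{i+1}\ge(v_{i+1}-v_{i+2})/\eta$. Hence $R\ge h\eta^{-(d-1)}=\lambda^{\Omega(1)}$.

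(b) ***Step 1*** (eventual form). For a used step $j$, define $j^+>j$ by $p_{j^+}=z_j+h$. Every jump of $S$ above price $c$ has this form. By Lemma III.7(b), only finitely many steps are unused. Hence there are $\kappa\ge1$ and $j_0\ge2$ such that every $j\ge j_0-1$ is used, with $j^+=j+\kappa$ and $q_{j+\kappa}=1+bq_j$. Exactly $\kappa$ steps are pending at $z_j+h$, so at most $k-\kappa$ steps are unused.

Put $m_j=1/\rho_j$. Lemma III.7(a) gives
$$p_{j+\kappa}=h+p_j+m_j(p_j-p_{j-1}),\qquad j\ge j_0. \tag{7}$$
Since $q_{j+\kappa}=1+bq_j$, the $m_j$ have a positive finite limit along each residue class modulo $\kappa$.

Suppose $\kappa=1$. Then $m_j\to1/(b-1)<1$, so (7) gives $p_j-p_{j-1}\to h(b-1)/(b-2)$. Also $q_j=\Theta(b^j)$, and the claim follows. It remains to show that $\kappa\ge2$ is exceptional.

***Step 2*** (patterns). The *pattern* of a cost consists of the sequence $(q_j)$, the set of used steps, the map $j\mapsto j^+$, and the indices of the jumps at $c_1,\dots,c_k$. All $q_j$ lie in the countable set generated from $0$ by the maps $y\mapsto x_l+by$. By Step 1, a finite part of a pattern determines the rest. So there are countably many patterns.

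Suppose that the costs having some pattern with $\kappa\ge2$ do not lie in a hyperplane. Choose $k+1$ affinely independent ones. Let $\mathcal F$ be the span of the differences of their price sequences $(p_j)$. The $c_l$ appear in these sequences at fixed indices, so $\dim\mathcal F=k$.

By Lemma III.7(a), $q_jp_j-q_ip_i=(q_j-q_i)z_j$ for consecutive used steps $i<j$. Summing these identities shows that, for used $j$, the number $p_j+h$ is an average of the $p_{i^+}$ over used $i\le j$. The weights are positive and depend only on the pattern. Thus every $f\in\mathcal F$ has the following property:

$(\ast)$ for used $j$, the value $f_j$ is an average, with positive weights, of the $f_{i^+}$ over used $i\le j$.

***Step 3*** (each $f\in\mathcal F$ is monotone on $j\ge j_0$). Let $\delta_j=f_j-f_{j-1}$. Let $\Delta_j>0$ be the sum of $p_j-p_{j-1}$ over the $k+1$ chosen costs. Then $\theta_j=\delta_j/\Delta_j$ is bounded. Taking differences in (7) shows that
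$$(1+m_j)\Delta_j=\Delta_{j+\kappa}+m_{j-1}\Delta_{j-1},\qquad j>j_0,$$
and that $\delta$ satisfies the same equation. Therefore
$$\theta_j=\alpha_j\theta_{j+\kappa}+(1-\alpha_j)\theta_{j-1},\qquad\alpha_j=\frac{\Delta_{j+\kappa}}{(1+m_j)\Delta_j}. \tag{8}$$
The equation for $\Delta$ gives $\Delta_{j+\kappa}\le\Gamma\Delta_j$ and $\Delta_{j-1}\le\Gamma\Delta_j$ for a constant $\Gamma$. Chaining these yields $\Delta_j\le\Gamma^\kappa\min\{\Delta_{j+\kappa},\Delta_{j-1}\}$ for large $j$. So $\alpha_j$ stays away from $0$ and $1$.

Let $\ell=\limsup\theta_j$, and take $j_n\to\infty$ with $\theta_{j_n}\to\ell$. By (8), $\theta_{j_n-1}\to\ell$ and $\theta_{j_n+\kappa}\to\ell$. Repeating this, $\theta_{j_n+i}\to\ell$ for every fixed $i$.

By (8) again, the extremes of $\theta$ on any interval $[J,J'+\kappa]$ with $j_0\le J<J'$ are attained in $\{J\}\cup(J',J'+\kappa]$. Taking $J$ and $J'$ from the sequence $(j_n)$ shows that $\theta_j\to\ell$. Now fix $J$ and let $J'\to\infty$. Every $\theta_j$ with $j>J$ lies between $\theta_J$ and $\ell$, so $\theta$ is monotone.

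It follows that $\delta_j$ is eventually nonnegative or eventually nonpositive. By (7), $m_j\delta_j=\delta_{j+1}+\dots+\delta_{j+\kappa}$, so this sign propagates back to $j_0$.

***Step 4*** (contradiction). Requiring $f$ to vanish at $j_0$ and at all unused steps imposes at most $k-\kappa+1<k$ linear conditions. So some nonzero $f\in\mathcal F$ meets them. Replacing $f$ by $-f$ if necessary, Step 3 gives $f_j\ge0$ for $j\ge j_0$.

If $f$ had a negative minimum, the largest index $j$ attaining it would be used. By $(\ast)$, the index $j^+>j$ would attain it too, which is impossible. Hence $f\ge0$.

Now $f_{j_0}=0$ and $(\ast)$ give $f_{j_0+\kappa}=f_{j_0+2\kappa}=\dots=0$. By monotonicity, $f_j=0$ for all $j\ge j_0$. The minimum argument applied to $-f$ then gives $f=0$, a contradiction. $\square$

**We now drop the symmetry of the tree and of the agents.** Let the tree be finite and commonly known, with $N_d$ agents at depth $d$ and the root at depth $0$. Each agent $i$ has her own commonly known cost $C_i\in\mathcal C$, and may offer each child a different price.

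**Theorem III.10 (Arbitrary Trees).** *In this setting, for every $R>0$ and $m>1$, the sum effort $X$ in every equilibrium satisfies*
$$X\ge\sum_dN_d\Big(1-\frac1m\Big)^{md}\Big(1-\frac{c+hd}R\Big)_+^m.$$
*In particular, if $d\ge1$, $\varepsilon>0$ and $R\ge(1+\varepsilon)(c+hd)$, then $X\ge N_d\,e^{-d-O_\varepsilon(\sqrt d)}$.*

**Proof:** Define $S_i(v)=s_i(v)+\sum_jS_j^\sharp(v-h)$, where $j$ runs over the children of $i$. The proof of Lemma III.1, applied to each child separately, gives $X\ge S_{\rm root}(R-)$.

For a supply curve $G$, put $I_L(G)=\int_0^L(L-v)^{m-1}G(v)\,dv$, with $I_L=0$ for $L\le0$. Integration by parts gives
$$I_L(G^\sharp)=(m-1)\int_0^L(L-u)^{m-2}M_G(u)\,du.$$
Keep only $u\ge L/m$ and substitute $u=w+(L-w)/m$. Since $M_G(u)\ge(L-w)G(w)/m$, we obtain
$$I_L(G^\sharp)\ge(1-1/m)^mI_L(G).$$
The functional $I_L$ is linear, and shifting a curve to the right by $h$ replaces $L$ by $L-h$. Induction on the tree therefore gives
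$$I_R(S_{\rm root})\ge\sum_i(1-1/m)^{md_i}I_{R-hd_i}(s_i),$$
where $d_i$ is the depth of $i$. The left side is at most $XR^m/m$, and $I_L(s_i)\ge(L-c)_+^m/m$. This proves the first claim. For the second, take $m=1+\sqrt d$ and use $m\ln(1-1/m)\ge-1-1/(m-1)$. $\square$

The factor $(1-1/m)^m$ is the reciprocal of the constant in Hardy's inequality. No base smaller than $e$ works for all $\varepsilon$: on a deep ternary tree, the extremal cost of Theorem III.6 gives $X\le(3/e)^{(1+o(1))R/h}$.

**Finally, we consider agents who compete for a single task**, as in [3], [4] but with real-valued offers. Each agent of the Galton–Watson tree independently holds an answer with probability $1/n$. Her private cost of supplying it is drawn independently from a distribution function $s$ on $[0,c]$. She reports her own answer if its cost is at most her offer $v$. Otherwise she may offer $w\le v-h$ to her children, and she reports one of their answers, chosen at random. Payments, relay costs and the answering cost arise only along the path of the answer that reaches the manager.

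Let $\Psi$ be the offspring generating function, and put $g(q)=1-\Psi(1-q)$. Let $F(v)$ be the probability that an agent with offer $v$ reports. As in [3], the chance that her report is selected does not depend on her own action. She therefore maximizes $(v-h-w)\,g(F(w))$. With ties broken toward larger offers,
$$F(v)=\frac{s(v)}n+\Big(1-\frac{s(v)}n\Big)(g\circ F)^\sharp(v-h). \tag{9}$$
Fix the offspring law and a number $\sigma>0$ below its survival probability. For $n\ge1/\sigma$, put $\widetilde W(n)=\sup_s\,\inf\{R:F(R)>\sigma\}$.

**Theorem III.11 (A Single Rare Answer).** *In this model, $\widetilde W(n)$ is $\Theta(\log n)$ if $b>e$, $\Omega(\log^2n)$ if $b=e$, and $\Omega(n^a)$ if $b<e$, with $a$ as in Theorem III.6.*

**Proof:** Put $\phi(y)=1/n+(1-1/n)y$. Let $H(q)$ be the mean time for the chain $q\mapsto\phi(Ug(q))$ to exceed $\sigma$, and let $\tilde\tau=H(1/n)$. The function $g$ is concave, with $g(0)=0$, $g'(0)=b$ and $g(\sigma)>\sigma$. So $g(q)\ge(1+\varepsilon)q$ on $(0,\sigma]$ for some $\varepsilon>0$, and $H$ is finite.

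***Step 1***: $\widetilde W(n)\le c+c\tilde\tau$. Let $P=F^{-1}$ and $Q=((g\circ F)^\sharp)^{-1}$. Lemma III.2 gives $\mathbb E\,Q(Ug(q))\le P(q)$. By (9), $P(1/n)\le c$ and $P(\phi(y))\le c+Q(y)$. So $P$ has drift at most $c$ along the chain, and we stop as in Lemma III.3.

***Step 2***: $\widetilde W(n)\ge V:=c+h\tilde\tau$. Put $p=V-hH$ on $(0,1]$. As in Corollary III.5(a), $p$ is nonnegative and nondecreasing, and $\mathbb E\,p(\phi(Ug(q)))=p(q)+h$ for $q\le\sigma$. Let $\hat F(v)$ be the length of $\{p\le v\}$, and take $s=\min\{1,n\hat F\}$. For $u<V-h$,
$$M_{g\circ\hat F}(u)=\sup_{q\le\sigma}\Big[\int_0^{g(q)}\big(u+h-p(\phi(y))\big)dy\Big]_+=\int_0^1\big(u+h-p(\phi(y))\big)_+dy.$$
The second equality holds because the integrand is nonincreasing and is negative for $y>\sigma$, while $g(\sigma)>\sigma$. The right derivative is $(\hat F(u+h)-1/n)_+/(1-1/n)$. So $\hat F$ solves (9) below $V$, and there $F=\hat F\le\sigma$.

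***Step 3***: estimating $\tilde\tau$. Since $g(q)\le bq$, the chain multiplied by $n$ is dominated by (3). Thus $\tilde\tau\ge\tau(\sigma n)$, and the estimates in Theorem III.6 give all three lower bounds.

If $b>e$, choose $b'>e$ and $\delta\in(0,\sigma)$ with $g(q)\ge b'q$ on $(0,\delta]$. The logarithm of the chain stays in $[-\ln n,0]$, and it has drift at least $\ln b'-1$ while the chain is at most $\delta$. So from any state, the chain exceeds $\delta$ in mean time $O(\log n)$. From there, a bounded run of values of $U$ close to $1$ carries it past $\sigma$. The probability of this run does not depend on $n$, so $\tilde\tau=O(\log n)$. $\square$

## IV. Numerical Results

We illustrate the results by evaluating the formulas above. First take a binary tree with $c=h$.

- For $C(x)=hx$, effort is effectively all-or-nothing. Here $p_1=h$, $p_2=2h$ and $q_j=2^j-1$, and (7) gives $R^*(1000)=p_{10}\approx36.1h$.
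- For $C(x)=hx^2/2$, the function $p(q)=hq$ satisfies (4). So $S(v)=v/h$, each recruiter passes on half of $v-h$, and $R^*(1000)=1000h$.

The second cost is smaller at every positive effort, yet it needs about $28$ times the reward. Effort that responds gradually to price lets each recruiter keep a large margin.

The table compares the asymptotic reward with the benchmark $h\log_b\lambda$ of (2).

| $b$ | $2.25$ | $2.5$ | $3$ | $4$ | $10$ |
|---|---|---|---|---|---|
| Ratio for almost every finite-level cost | $5$ | $3$ | $2$ | $1.5$ | $1.125$ |
| Ratio for the worst cost in $\mathcal C$ | unbounded ($a=0.5$) | unbounded ($a\approx0.19$) | $11.14$ | $3.59$ | $1.77$ |

## V. Conclusions

We determined when fixed-payment referral contracts on a branching process can buy a large expected effort with a logarithmic reward. For $b<2$ they cannot, for any cost in our class. For $b>e$ they always can, and we found the optimal worst-case constant. In between, the answer depends on the cost. With $k$ effort levels, almost every cost needs only $b>2$, but a guarantee for all costs holds exactly when $b>(1+1/k)^k$.

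Our effort results concern a backlogged queue, and our result on competition concerns costs that are paid only on success. The underloaded regime of [2], in which agents sink effort into a race, remains open when recruiters choose the passive rewards.
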